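# Warm-starting Maximum Flow with Logarithmic Dependence on the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Davies, Vassilvitskii and Wang showed that a predicted flow with error $\eta$ can be turned into a minimum cut in time $O(\eta n^2)$. We reduce the dependence on the error from linear to logarithmic. For every fixed $\varepsilon>0$, we find a maximum flow and a minimum cut in expected time $O((m+n^{1+\varepsilon})\log(2+\eta_1))$, where $\eta_1\le 3n\eta$ is the $\ell_1$-distance from the prediction to a maximum flow. On networks with $m\ge n^{1+\varepsilon}$ and polynomially bounded capacities, this is $O(m\log n)$ however poor the prediction is. On such networks it therefore also improves on the recent $m\log^{O(1)}n$ cold-start algorithm. Our main tool is a relabeling procedure that accounts for every edge but reads the average edge only a constant number of times.

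## 1 Introduction

Maximum flow problems are often solved repeatedly on similar networks, so a good guess of the answer is frequently available. The *algorithms with predictions* framework asks how much running time such a guess can save.

Polak and Zub [14] and Davies, Moseley, Vassilvitskii and Wang [8] warm-started augmenting path algorithms in time $O(m\eta_1)$, where $\eta_1$ is the $\ell_1$-error of the predicted flow. Davies, Vassilvitskii and Wang [9] then warm-started Push-Relabel [10] in time $O(\eta n^2)$, for a finer error measure $\eta$.

Cold-start algorithms have meanwhile become very fast. Wice [15] recently solved maximum flow with polynomially bounded capacities in expected time $m\log^{O(1)}n$. The warm-start bounds above therefore lose their advantage once the error exceeds a power of $\log n$.

In this work, we show that each halving of the error costs only linear time, provided that the network has at least $n^{1+\varepsilon}$ edges.

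### 1.1 Preliminaries

**Graph, flow and cut concepts.** The input is a directed network $G=(V,E)$ with $n$ nodes, $n-1\le m\le n^2$ edges, integral capacities, a source $s$ and a sink $t$. A *pseudo-flow* is an integral vector $f$ with $0\le f_e\le c_e$. We write $\operatorname{div}f(v)$ for the outflow minus the inflow at $v$. A pseudo-flow is *feasible* if $\operatorname{div}f$ vanishes outside $\{s,t\}$, and its *value* is $\operatorname{div}f(s)$. It is *cut-saturating* if its residual network $G_f$ has no $s$–$t$ path.

We write $x^+=\max\{x,0\}$. Arithmetic operations, including rounding to a power of two, take unit time. Hidden constants may depend on a fixed $\varepsilon\in(0,1)$, and $n$ is assumed to be large.

**Prediction and error metrics.** The prediction is an arbitrary pseudo-flow $\hat f$.

**Definition 1.** The *error* of $\hat f$, as in [9], is the least integer $\eta$ such that $\sum_{v\ne s,t}|\operatorname{div}\hat f(v)|\le\eta$ and some feasible flow in $G_{\hat f}$ of value at most $\eta$ makes $\hat f$ cut-saturating. The *$\ell_1$-error* is $\eta_1=\min\|f^*-\hat f\|_1$, taken over maximum flows $f^*$.

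**Lemma 1.** $\eta_1\le 3n\eta$.

*Proof.* Let $f^*$ be a maximum flow, of value $F$. Summing divergences over the source side of the saturated cut gives $F\le\operatorname{div}\hat f(s)+2\eta$. Summing over the source side of a minimum cut gives $\operatorname{div}\hat f(s)\le F+\eta$.

Decompose $f^*-\hat f$ into paths and cycles of $G_{\hat f}$. The paths carry at most $3\eta$ units in total, and each has fewer than $n$ edges. Adding only the paths to $\hat f$ gives a maximum flow. ∎

**Tools.** For an edge $j=(u,v)$ and $y\in\mathbb R^V$, let $\Delta_jy=y_v-y_u$. We use two known algorithms. The first is stated after rescaling by a step parameter $\theta$.

**Lemma 2** (Min-ratio cuts; [2], Definition 5.2 and Theorem 5.4). *There are $\alpha=n^{o(1)}$ and a deterministic data structure that stores a connected multigraph with $n^{O(1)}$ edges, weights $u_j\in[n^{-O(1)},n^{O(1)}]$, a zero-sum vector $\nabla\in\mathbb R^V$, and a vector $y\in\mathbb R^V$. It has the following properties.*

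- *It supports inserting and deleting edges, moving mass between two entries of $\nabla$, and reading an entry of $y$.*
- *It holds an implicit set $S\subseteq V$. It provides $\langle\nabla,\mathbf 1_S\rangle$ and a number $u\ge\sum_ju_j|\Delta_j\mathbf 1_S|$ such that*
$$\frac{\langle\nabla,\mathbf 1_S\rangle}{u}\le\frac1\alpha\min_{d}\frac{\langle\nabla,d\rangle}{\sum_ju_j|\Delta_jd|}.$$
- *A* toggle *adds $(\theta/u)\mathbf 1_S$ to $y$. It reports a set of edges that includes every edge for which $u_j\Delta_jy$ has changed by at least $\theta$ since the edge was inserted or last reported.*

*Each operation takes amortized time $n^{o(1)}$, and $Q$ toggles cause $Qn^{o(1)}$ reports.*

**Lemma 3** ([3]). *An integral minimum-cost flow on $n$ nodes and $M$ edges, with integral data bounded by $n^{O(1)}$, can be found in time $(n+M)^{1+o(1)}$.*

### 1.2 Technical contribution

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Given a network $G$ and a predicted pseudo-flow $\hat f$, a Las Vegas algorithm finds a maximum flow and a minimum cut in expected time*
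$$O\big((m+n^{1+\varepsilon})\log(2+\eta_1)\big)\;\le\;O\big((m+n^{1+\varepsilon})\log(2+n\eta)\big).$$
*The algorithm does not need to know the error.*

This is $o(\eta n^2)$ whenever $\eta=\omega(\log n)$, and for all $\eta\ge1$ when $m=o(n^2/\log n)$. In the remaining range, the algorithm can be interleaved with that of [9]. Taking $\hat f=0$ gives a cold-start bound.

**Corollary 1.** *If $m\ge n^{1+\varepsilon}$ and all capacities are at most $U$, a maximum flow can be found in expected time $O(m\log(nU))$.*

Like Push-Relabel, the algorithm works with node heights. It is not an implementation of Push-Relabel, since it relabels whole sets of nodes and computes a flow only at the end. The result is theoretical, and it does not improve on [15] for sparse networks.

We first express the repair of $\hat f$ as a minimum-cost flow problem whose data are polynomial in $\eta_1$. We then shrink the duality gap of the heights in $O(\log(2+\eta_1))$ rounds. Finally, the heights determine the flow on all but a few edges, and we solve for those directly.

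The difficulty is to run one round in linear time. We replace each edge by a constant-length path of shared virtual edges, called *sensors*, and read the edge again only when one of its sensors has moved. Moderate capacities are represented by a random sample. An edge of large capacity is added individually when the heights start to violate it. The data structure of Lemma 2 then sees polynomially fewer than $m+n^{1+\varepsilon}$ edges, which absorbs its overhead.

### 1.3 Related work

The closest warm-start results are [8, 9, 14]. For cold starts with polynomially bounded capacities, van den Brand et al. [4] obtained time $\tilde O(m+n^{1.5})$. Chen et al. [5] obtained $m^{1+o(1)}$, later made deterministic [3]. Wice's algorithm [15] makes $O(\log^2n)$ calls to a subroutine that itself has polylogarithmic overhead. Descent along min-ratio cuts comes from [2], and was applied to maximum flow by Li [12] and by Li and Wice [13].

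We take an important idea from [15]. A long step on the dual only has to compete with one comparison point of small weighted variation, so a structure built at the start of the step suffices. Lazily refreshed slopes, and mixing with the starting point to create a margin, also appear there. Our sensors resemble the random clusterings used for spanners [1]. Bounding violated constraints through a sample follows Clarkson [6], and random costs were used to recover exact flows in [7]. Our contribution is a round with constant, rather than polylogarithmic, cost per edge.

## 2 One Round of Relabeling in Linear Time

Throughout, we use the parameters
$$N=2m+3n^{1+\varepsilon},\quad \xi=\lceil n^{\varepsilon/16}\rceil,\quad L=\lceil16/\varepsilon\rceil,\quad \delta=2^{-L-10},\quad\delta_0=\frac{\delta}{60L}.$$
Note that $L$, $\delta$ and $\delta_0$ are constants.

This section concerns a feasible minimum-cost flow instance on $V$ with at most $N$ edges. It has integral capacities $c_e\ge1$, costs $\kappa_e\ge1$ and integral prescribed divergences $b_v$, all bounded by $n^{O(1)}$. We assume that $s$ is joined to every other node, in both directions, by *star edges* of capacity $1$ and cost $Z>\mathrm{OPT}$. Fix an integral optimum $f^\circ$. It uses no star edge.

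For heights $y\in\mathbb R^V$, the *slack* of $e$ is $\sigma_e(y)=\kappa_e+\Delta_ey$. The *gap* of $y$ is
$$\Gamma(y)=\sum_e\Big[f^\circ_e\,\sigma_e(y)^++(c_e-f^\circ_e)(-\sigma_e(y))^+\Big]=\lambda(y)+\sum_e\frac{c_e}2|\sigma_e(y)|,\tag{1}$$
where $\lambda(y)=\mathrm{OPT}-\langle b,y\rangle-\sum_ec_e\sigma_e(y)/2$. The algorithm knows the affine function $\lambda$ up to its constant term.

We keep a *width* $w_e$ on each edge, and define
$$\Phi(p,w)=\lambda(p)+\sum_e\frac{c_ew_e}{2},\qquad T_w(y)=\sum_e\frac{|\sigma_e(y)|}{w_e}.$$

**Definition 2.** For $\mu\in[n^{-O(1)},n^{O(1)}]$, heights $p$ and widths $w$ are *$\mu$-valid* if $w_e\ge\max\{|\sigma_e(p)|,\,8\mu/c_e\}$ for every edge $e$.

For a valid pair, $\Phi(p,w)\ge\Gamma(p)\ge0$. A round reduces both $\Phi$ and $T_w$.

**Theorem 2.** *Let $(p,w)$ be $\mu$-valid with $\Phi=\Phi(p,w)\le\xi\mu N$. Algorithm 1 succeeds with probability $1-n^{-\Omega(1)}$. When it succeeds, it takes time $O(N+\Phi/\mu)$ and returns a $\mu$-valid pair $(\bar p,\bar w)$. For every fixed $y'\in\mathbb R^V$,*
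$$\mathbb E\left[\left(\frac{2\Phi(\bar p,\bar w)}\mu+\frac{T_{\bar w}(y')}4\right)\mathbf 1_{\rm success}\right]\le\frac{\Phi+\Gamma(y')}{\mu}+\frac{T_w(y')}{256}+12N.$$

We assume the hypotheses of Theorem 2 for the rest of this section. The star edges give
$$\max_v|y_v-y_s|\le\Gamma(y)+Z\quad\text{for all }y.\tag{2}$$
Since also $w_e\le|\sigma_e(p)|+2\Phi$, every width lies in $[n^{-O(1)},n^{O(1)}]$.

Let $\hat w_e$ be the power of two in $(w_e/2,w_e]$, and let $\chi_e\in\{\pm1\}$ be the sign of $\sigma_e(p)$, chosen arbitrarily at zero. We normalize slacks and capacities as
$$x_e=\chi_e\sigma_e(y)/\hat w_e,\qquad C_e=c_e\hat w_e/\mu\ge4 .$$
At $y=p$, the value of $x_e$ is some $x_e^0\in[0,2]$. Ideally, a round would minimize $\Gamma(y)/\mu-\sum_e\ln(1+|x_e|)$. We work with a sparse substitute for this function.

### 2.1 Replacing edges by sensors

Name the nodes by $L$-digit strings in base $\xi$. Each edge $e=(u,v)$ receives a walk $u=v_0(e),v_1(e),\dots,v_L(e)=v$, built as follows.

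For $i=1,\dots,L$, group together the edges that have the same $\hat w_e$, the same $v_{i-1}(e)$, and the same first $i$ digits in their heads. In each group, choose a uniformly random member. Its head becomes $v_i(e)$ for every member $e$ of the group.

Each group $a$ is a *sensor*, which we view as an edge from $v_{i-1}(e)$ to $v_i(e)$. Its *load* $\ell_a$ is the size of the group, and its width $\hat w_a$ is the common value of $\hat w_e$. Its *displacement* is $q_a=\Delta_a(y-p)/\hat w_a$.

**Lemma 4.** *There are $O(n\xi\log n)$ sensors, and they can be built in time $O(N)$. For every fixed $y'$, with displacements $q'$,*
$$\mathbb E\sum_a\ell_a|q'_a|\le2^{L+1}(T_w(y')+N).$$

*Proof.* The node $v_i(e)$ agrees with the head of $e$ in its first $i$ digits. Hence the walk ends at the head, and a group is determined by a width, a node and one more digit. This gives the count, and bucketing gives the running time.

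Put $d=y'-p$ and $X_i=\sum_{e=(u,v)}|d_v-d_{v_i(e)}|/\hat w_e$. Let $W_i$ be the sum of $\ell_a|q'_a|$ over the sensors of level $i$. Conditional on the earlier levels, $\mathbb EW_i=X_{i-1}$, because each chosen member is uniform in its group. The triangle inequality gives $X_i\le X_{i-1}+W_i$. Therefore $\mathbb EW_i\le2^{i-1}X_0$. Finally, $X_0\le2(T_w(y')+N)$. ∎

Discard the sensors of load below $\xi^{12}$. An edge whose walk used a discarded sensor is *explicit*, and the other edges are *implicit*. There are $O(n\xi^{13}\log n)=O(N/\xi^2)$ explicit edges.

For any vector $q$ indexed by the remaining sensors, and any implicit edge $e$, write
$$\|q\|=\sum_a\ell_a|q_a|,\qquad x_e(q)=x_e^0+\chi_e\sum_{a\text{ on the walk of }e}q_a .$$
When $q$ is the displacement of $y$, we have $x_e(q)=x_e$.

### 2.2 A sparse model of the gap

An implicit edge is *heavy* if $C_e-2\ge2\xi^4$. Put $\gamma_e=\xi^4$ for heavy edges, and $\gamma_e=C_e-2$ for the other implicit edges. Sample each implicit edge independently with probability $\xi^{-2}$.

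**Lemma 5.** *With probability $1-n^{-\Omega(1)}$, for both $\tau\in\{0,\frac14\}$ and all $q$,*
$$\Big|\xi^2\sum_{e\ \rm sampled}\gamma_e(-x_e(q)-\tau)^+-\sum_{e\ \rm implicit}\gamma_e(-x_e(q)-\tau)^+\Big|\le\frac\delta4(\|q\|+N).$$

*Proof.* Fix the sensors and $\tau$. Introduce one more coordinate $q_0$, of load $N$, and multiply the constant $x_e^0+\tau$ by $q_0$. The argument of each positive part becomes a linear form $\psi_e(q)$ with coefficients bounded by $3$. By positive homogeneity, it suffices to bound the supremum $D$ of the left side over $\|q\|\le1$.

Let $B_e$ equal $\xi^2\gamma_e$ if $e$ is sampled and $0$ otherwise, and let $\rho_e$ be independent random signs. Symmetrization and the contraction principle [11, Lemma 6.3 and Theorem 4.12] each lose a factor of two, and give
$$\mathbb ED\le4\,\mathbb E\sup_{\|q\|\le1}\Big|\sum_e\rho_eB_e\psi_e(q)\Big|.$$
This supremum is attained at a vector with a single nonzero entry $\pm1/\ell_a$. There the sum is $1/\ell_a$ times a sum of at most $\ell_a$ independent centered terms, each of size $O(\xi^6)$ and variance $O(\xi^{10})$. Since $\ell_a\ge\xi^{12}$, Bernstein's inequality over the $n^{O(1)}$ coordinates gives $\mathbb ED=O(\sqrt{\log n}/\xi)$. Markov's inequality finishes the proof. ∎

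During a round, some heavy edges will be *promoted*. Let $\tau_e=\frac14$ if $e$ has been promoted and $\tau_e=0$ otherwise. Our model is
$$\begin{aligned}K(y)={}&\frac{\lambda(y)}\mu+\sum_{\rm explicit}\frac{C_e}2|x_e|+\sum_{\rm implicit}\Big(\frac{C_e}2-1\Big)x_e+\delta\|q\|\\&+\xi^2\sum_{\rm sampled}\gamma_e(-x_e-\tau_e)^++\sum_{\rm promoted}(C_e-2-\gamma_e)\big(-x_e-\tfrac14\big)^+ .\end{aligned}$$
For every edge, define $z_e=\hat w_e\max\{x_e,\,-x_e-\frac12\}$. Then $|\sigma_e(y)|-\hat w_e/2\le z_e\le|\sigma_e(y)|$.

**Lemma 6.** *Assume the conclusion of Lemma 5. For all $y$,*
$$K(y)\le\frac{\Gamma(y)}\mu-\sum_{\rm implicit}|x_e|+\frac{5\delta}4\|q\|+\frac N2.\tag{3}$$
*If every unpromoted heavy edge has $x_e\ge-\frac14$, then*
$$K(y)\ge\frac{\Phi(y,z)}\mu-\sum_{\rm implicit}|x_e|+\frac{3\delta}4\|q\|-\frac N2.\tag{4}$$
*Moreover, for all $y$ and $e$,*
$$\frac{w_e+z_e}2\ge\Big|\sigma_e\Big(\frac{p+y}2\Big)\Big|.\tag{5}$$

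*Proof.* For (3), lower all the offsets $\tau_e$ and $\frac14$ to $0$, and extend the last sum to all implicit edges. Neither change decreases $K$. After Lemma 5 is applied, an implicit edge contributes
$$(C_e/2-1)x_e+(C_e-2)(-x_e)^+=(C_e/2-1)|x_e|.$$

For (4), raise every $\tau_e$ to $\frac14$. By hypothesis, extending the last sum now adds only zeros. After Lemma 5 is applied, an implicit edge contributes $(C_e/2-1)z_e/\hat w_e$. It remains to use $z_e/\hat w_e\le|x_e|$, which holds for every edge.

For (5), we have $\chi_e(\sigma_e(p)+\sigma_e(y))\le w_e+z_e$. We also have $-\chi_e(\sigma_e(p)+\sigma_e(y))\le-\hat w_ex_e\le z_e+w_e$. ∎

### 2.3 Relabeling with few edge scans

Let $h(x)=|x|-\ln(1+|x|)$. Then $h'(x)=x/(1+|x|)$ and $0\le h''\le1$. Since $h'(x)x\ge|x|-1$,
$$h'(x)(x-x')\ge|x|-|x'|-1+\frac{|x'|}{1+|x|}.\tag{6}$$

Using $t^+=(t+|t|)/2$, write $K$ as an affine function plus $\xi\sum_j|t_j|$. There is one $t_j$ for each sensor and for each explicit, sampled or promoted edge. Each $t_j$ is affine in a single height difference $\Delta_jy$, with slope $k_j$. Let $\tilde K$ be obtained by replacing each $|t_j|$ with $h(t_j)$.

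We want to minimize $\tilde K+H$, where $H(q)=\sum_{\rm implicit}h(x_e(q))$. The function $H$ is too expensive to track exactly. Each sensor therefore stores a recorded position $r_a$ and a recorded slope $g_a$, and we descend on the *energy*
$$\mathcal E=\tilde K(y)+H(r)+\sum_a\Big[g_a(q_a-r_a)+(4L+8)\ell_a(q_a-r_a)^2+\delta_0\,|g_a-\partial_aH(r)|\Big].$$

As a function of $y$, the energy is an affine function plus *terms* that each depend on one height difference. These are the summands $\xi h(t_j)$ and the bracketed summands. Each nonconstant term becomes an edge in Lemma 2, with weight
$$u_j=\frac{\xi|k_j|}{2(1+|t_j|)}\qquad\text{or}\qquad u_a=\frac{\delta_0\ell_a}{\hat w_a},$$
respectively. The resulting multigraph is connected, since every star edge is explicit or has a walk of sensors.

To *visit* a term, we read its height difference, reinsert it with its current weight, and update its contribution to the stored gradient $\nabla$. A term is visited whenever it is created, modified or reported. We use the step parameter $\theta=\beta\xi$, where $\beta$ is $1/\alpha$ times a sufficiently small constant.

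> **Algorithm 1: One round of relabeling**
>
> **Input:** a $\mu$-valid pair $(p,w)$
>
> 1. Build the sensors and the sample. Set $y=p$, $r=0$ and $g=\nabla H(0)$.
> 2. While $\langle\nabla,\mathbf 1_S\rangle/u\le-1/(2\alpha)$, toggle. After each toggle, as long as a sensor $a$ visited since that toggle has $|q_a-r_a|\ge\delta_0/2$, *scan* it:
>    - Move $r_a$ by $\delta_0/2$ toward $q_a$.
>    - For every implicit edge $e$ that uses $a$, update $x_e(r)$ and its contribution to $\nabla H(r)$.
>    - In a fixed order, promote those of these edges that are heavy, unpromoted and have $x_e(r)\le-\frac18$.
>    - For each affected sensor $a'$ with $|g_{a'}-\partial_{a'}H(r)|>\delta_0\ell_{a'}$, reset $g_{a'}=\partial_{a'}H(r)$.
>
> **Output:** $\bar p=(p+y)/2$ and $\bar w_e=(w_e+z_e)/2+8\mu/c_e$

We record the invariants. Between two visits, including during a toggle, the height difference of a term moves by at most $2\theta$ divided by its stored weight. Hence $t_j$ moves by at most $4\beta(1+|t_j|)$, and $q_a$ moves by $O(\beta\xi^{-11})$. This has three consequences.

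- **(I1)** Each stored weight is correct within a factor $1\pm O(\beta)$. Each stored derivative is correct within $O(\beta)$ times the weight.
- **(I2)** At all times $|q_a-r_a|\le\delta_0$. Between scans, $|g_a-\partial_aH(r)|\le\delta_0\ell_a$.
- **(I3)** For implicit edges, $|x_e-x_e(r)|\le L\delta_0$. So unpromoted heavy edges have $x_e\ge-\frac14$, and $x_e\in[-\frac14,-\frac1{16}]$ when $e$ is promoted.

**Lemma 7.** *No step increases $\mathcal E$. A toggle decreases it by at least $\xi/n^{o(1)}$. Moving $r_a$ decreases it by at least $\delta_0^2\ell_a$. Promoting a sampled edge decreases it by at least $\xi^6/32$.*

*Proof.* We consider each kind of step.

*Toggle.* By (I1), the derivative of $\mathcal E$ along $\mathbf 1_S$ stays below $-u/(2\alpha)+O(\beta)u\le-u/(4\alpha)$. The decrease is therefore at least $\theta/(4\alpha)$.

*Moving $r_a$.* By (I2) and $h''\le1$, the sum $H(r)+g_a(q_a-r_a)$ grows by at most $\frac58\delta_0^2\ell_a$. The vector $\nabla H(r)$ changes by at most $L\ell_a\delta_0/2$ in $\ell_1$-norm, so the absolute values in $\mathcal E$ contribute at most $\frac L2\delta_0^2\ell_a$ more. The quadratic term drops by at least $(L+2)\delta_0^2\ell_a$.

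*Resetting $g_a$.* The linear term grows by at most $\delta_0|g_a-\partial_aH(r)|$, and the absolute value term drops by exactly this amount.

*Promotion.* A smoothed positive part has the form $\xi(t+h(t))$. This is at most $0$ for $t\le0$, and at least $\xi t$ for $t\ge0$. By (I3), the newly added summand has $t\le0$. If the edge is sampled, its old summand has $\xi t\ge\xi^6/32$ before the promotion and $t\le0$ after it. ∎

**Lemma 8.** *With probability $1-n^{-\Omega(1)}$, the conclusion of Lemma 5 holds, there are always $O(N/\xi^2)$ terms, and Algorithm 1 stops in time $O(N+\Phi/\mu)$.*

*Proof.* Fix the sensors and let $P=\lceil N/\xi^2\rceil$. A list of scans, each given by a sensor and a direction, determines $r$. It therefore determines the sequence of promoted edges, without reference to the sample.

There are $\exp(O(N\log n/\xi^{10}))$ lists of length at most $N/\xi^{10}$. A fixed set of $P$ implicit edges contains fewer than $N/(2\xi^4)$ sampled edges with probability at most $\exp(-N/(8\xi^4))$. By a union bound, we may assume the following.

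> $(*)$ If a list of at most $N/\xi^{10}$ scans promotes $P$ edges, then at least $N/(2\xi^4)$ of the first $P$ are sampled.

We also assume that Lemma 5 holds and that at most $2N/\xi^2$ edges are sampled.

Consider the run up to and including the $P$-th promotion, if there is one. During this time there are $O(N/\xi^2)$ terms. By (3), the energy starts at no more than $\Phi/\mu+N$.

For a lower bound, put $J=(\Phi+\Phi(y,z))/\mu$. By (5), $J\ge2\Gamma((p+y)/2)/\mu\ge0$. By (2), all height differences and all $|t_j|$ are at most $n^{O(1)}(1+J)$. Consequently
$$K-\tilde K\le O(N/\xi)\cdot(\log n+\ln(1+J))\le J/2+O(N).$$
By (I2), $\mathcal E\ge\tilde K+H(q)-N$. Also $\sum_{\rm implicit}|x_e|\le2N+\|q\|$, which gives
$$\sum_{\rm implicit}\ln(1+|x_e|)\le\tfrac{3\delta}4\|q\|+O(N).$$
Combining these bounds with (4),
$$\mathcal E\ge J/2-\Phi/\mu-O(N).$$
Thus $J$ stays polynomially bounded, and the weights stay in the range required by Lemma 2. The energy drops in total by at most $A=O(N+\Phi/\mu)=O(\xi N)$.

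By Lemma 7, there are $O(A/\xi^{12})\le N/\xi^{10}$ scans, and $O(A/\xi^6)<N/(2\xi^4)$ sampled edges are promoted. By $(*)$, the $P$-th promotion never happens. These bounds therefore hold for the whole run.

A scan of $a$ takes time $O(\ell_a)$ outside the data structure, so by Lemma 7 all scans take time $O(A)$. They change $\nabla H(r)$ by $O(A)$ in total, and so cause $O(A/\xi^{12})$ resets. There are at most $An^{o(1)}/\xi$ toggles and reports. The data structure therefore uses time $An^{o(1)}/\xi=O(A)$. ∎

*Proof of Theorem 2.* Success is the event of Lemma 8. The output is $\mu$-valid by (5).

Let $y$ be the final heights, and let primes denote quantities evaluated at $y'$. The stopping rule, Lemma 2 and (I1) give
$$\langle\nabla_y\mathcal E,\,y-y'\rangle\le\sum_j\frac{\xi\,|t_j-t_j'|}{2(1+|t_j|)}+\delta_0\|q-q'\|.$$
By (I2), the derivative in $q_a$ of the bracketed summand differs from $\partial_aH(q)$ by at most $(9L+17)\delta_0\ell_a$. Note that $(9L+18)\delta_0\le\delta/2$. Apply (6) to each $t_j$, and use $|t_j-t'_j|\le|t_j|+|t'_j|$. Since there are $O(N/\xi^2)$ terms, we obtain
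$$K(y)-K(y')+\sum_j\frac{\xi|t_j'|}{2(1+|t_j|)}+\sum_{\rm implicit}h'(x_e)(x_e-x_e')\le\frac\delta2\|q-q'\|+N.$$

For an explicit edge, $t_j=C_ex_e/(2\xi)$. Its summand in the sum over $j$ is
$$\frac{|x'_e|}{4/C_e+2|x_e|/\xi}\ge\frac{|x_e'|}{1+|x_e|}.$$
We drop the other summands of that sum. Now apply (6) to the implicit edges, (4) at $y$, and (3) at $y'$. The sums of $|x_e|$ and of $|x'_e|$ cancel, and the term $\frac{3\delta}4\|q\|$ absorbs $\frac\delta2\|q\|$. This leaves
$$\frac{\Phi(y,z)}\mu+\sum_e\frac{|x_e'|}{1+|x_e|}\le\frac{\Gamma(y')}\mu+2\delta\|q'\|+3N.$$

The output satisfies $2\Phi(\bar p,\bar w)\le\Phi+\Phi(y,z)+8\mu N$ and $\bar w_e\ge\hat w_e(1+|x_e|)/4$. Hence
$$\frac{2\Phi(\bar p,\bar w)}\mu+\frac{T_{\bar w}(y')}4\le\frac{\Phi+\Gamma(y')}\mu+2\delta\|q'\|+11N.$$
By Lemma 4, $\mathbb E[2\delta\|q'\|]\le(T_w(y')+N)/256$. ∎

## 3 Warm-starting from a General Pseudo-flow

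We first assume that we know a power of two $Y$ with $\max\{2,\eta_1\}\le Y\le n^{12}$. The proof of Theorem 1 removes this assumption.

### 3.1 Obtaining a minimum-cost flow instance from $\hat f$

We build the instance as follows.

- Take the edges of $G_{\hat f}$ with positive capacity, and cap their capacities at $Y$. Give them independent costs, uniform in $\{1+i/Y^2:0\le i<Y^2\}$.
- Add a *bypass* edge $(s,t)$ with capacity $2Y$ and cost $3Y$.
- Add the star edges, with $Z=9Y^2$.
- Set $b_s=Y$ and $b_v=-\operatorname{div}\hat f(v)$ for $v\ne s,t$. Choose $b_t$ so that the entries of $b$ sum to zero.

**Lemma 9.** *The instance is feasible, and $\mathrm{OPT}\le8Y^2$. Adding the residual part of any integral optimum to $\hat f$ gives a maximum flow of $G$. There are heights $p^*\in[0,8Y^2]^V$ with $\Gamma(p^*)=0$.*

*Proof.* A solution that avoids the star edges and sends $k$ units on the bypass corresponds to a feasible flow of $G$ with value $\operatorname{div}\hat f(s)+Y-k$.

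A maximum flow closest to $\hat f$ gives such a solution, with $k=k^*\in[0,2Y]$. Its cost is at most $2Y+3Yk^*\le8Y^2$. An integral optimum therefore avoids the star edges. It has $k\ge k^*$ by maximality, and $k>k^*$ would cost at least $3Y+3Yk^*$. So $k=k^*$.

In the residual network of $f^\circ$, let $-p^*_v$ be the least cost of a path ending at $v$, allowing the empty path. There is no negative cycle, and the negative edge costs sum to at least $-\mathrm{OPT}$. Hence $0\le p^*_v\le\mathrm{OPT}$. These heights satisfy complementary slackness with $f^\circ$, so $\Gamma(p^*)=0$. ∎

### 3.2 Closing the gap

We run the rounds in two phases. The first lets the widths grow until $T_w(p^*)=O(N)$. The second reduces $\mu$.

> **Algorithm 2: Finding heights with a small gap**
>
> 1. Set $p=0$, $\mu=8Y^2/N$ and $w_e=\kappa_e+8\mu/c_e$.
> 2. Repeat $\log_2(8Y^2)$ times: replace $(p,w)$ by the output of Algorithm 1.
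> 3. While $\mu N>Y^{-2}/1000$: replace $(p,w)$ by the output of Algorithm 1, and multiply $\mu$ by $\frac34$.
>
> **Output:** $p$

**Lemma 10.** *With probability at least $0.9$, Algorithm 2 takes time $O(N\log Y)$ and returns heights with $\Gamma(p)\le Y^{-2}$.*

*Proof.* Fix the costs. Call a round *bad* if it starts with $\Phi>\xi\mu N$ or does not succeed. We track a potential $\Psi\ge\Phi/\mu$, which we set to zero after the first bad round.

After $i$ rounds of the first phase, let $\vartheta=2^i/(8Y^2)$ and
$$\Psi=\frac\Phi\mu+\frac{T_w(0)+T_w(\vartheta p^*)}{32}.$$
Initially $\Phi\le\mathrm{OPT}+4\mu N\le5\mu N$, $T_w(0)\le N$ and $T_w(\vartheta p^*)\le2N$. So $\Psi\le6N$.

By convexity, $\Gamma(\vartheta p^*)\le\Gamma(0)=\mathrm{OPT}\le\mu N$. Since slacks are affine, $T_{\bar w}(2\vartheta p^*)\le2T_{\bar w}(\vartheta p^*)+T_{\bar w}(0)$. Averaging Theorem 2 over $y'=0$ and $y'=\vartheta p^*$ shows that the next potential has conditional expectation at most $(\Psi+13N)/2$.

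The first phase ends with $\vartheta=1$. In the second phase we use $\Psi=\Phi/\mu+T_w(p^*)/32$, which is no larger at the changeover. Theorem 2 with $y'=p^*$ shows that the next potential, after $\mu$ is reduced, has conditional expectation at most $\frac23(\Psi+12N)$.

Thus $\mathbb E\Psi\le24N$ throughout. Each round is the first bad one with probability at most $24/\xi+n^{-\Omega(1)}$. There are $O(\log Y)=O(\log n)$ rounds, so a bad round occurs with probability $o(1)$. The rounds before any bad one take expected total time $O(N\log Y)$. The lemma follows from Markov's inequality, applied to this time and to the final $\Psi$. ∎

### 3.3 From heights to max-flow

**Lemma 11.** *With probability at least $1-2^{-n}$ over the costs, the following holds. From any $p$ with $\Gamma(p)\le Y^{-2}$, an integral optimum can be computed in time $O(N)$.*

*Proof.* Every summand of (1) is nonnegative, and $f^\circ$ is integral. Hence $\sigma_e(p)>Y^{-2}$ forces $f^\circ_e=0$, and $\sigma_e(p)<-Y^{-2}$ forces $f^\circ_e=c_e$. Fix the flow on these edges, and call the other edges *undecided*.

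Round $p$ to a nearest vector $\tilde p$ of multiples of $Y^{-2}$. For an undecided edge of $G_{\hat f}$, the number $\kappa_e+\Delta_e\tilde p$ lies in one of five residue classes modulo $1$. For a fixed $\tilde p$ modulo $1$, these events are independent, and each has probability at most $5/Y^2$. There are $Y^{2n}$ such residue vectors. By Chernoff's inequality and a union bound, with probability at least $1-2^{-n}$ every $p$ leaves $O(m/Y^2+n\log Y)$ undecided edges.

It remains to solve the minimum-cost flow problem on the undecided edges. The restriction of $f^\circ$ is feasible for it. So its optimum extends to an optimum of the whole instance, and its total supply is at most $\mathrm{OPT}\le8Y^2$.

If $Y\le\xi$, successive shortest paths take time $O(Y^2(m/Y^2+n\log n))=O(N)$. If $Y>\xi$, we scale the costs by $Y^2$ and use Lemma 3. This takes time $(m/\xi^2+n\log n)^{1+o(1)}=O(N)$. ∎

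*Proof of Theorem 1.* We describe an *attempt* with parameter $Y$. It is stopped after $O(N\log Y)$ time, and it finds a maximum flow with probability at least $\frac34$ whenever $Y\ge\eta_1$. We check its output in time $O(m)$ by testing feasibility and searching the residual network. If the check passes, the search also gives a minimum cut.

For $Y\le n^{12}$, Lemmas 9, 10 and 11 provide the attempt.

For $Y>n^{12}$, cap the capacities of $G_{\hat f}$ at $Y$. If $Y\ge\eta_1$, the capped network still contains the correction to a closest maximum flow. By the standard reduction, two maximum flow computations then suffice: one cancels the excesses and deficits, and one maximizes the value. Their networks have at most $n+2$ nodes, $O(m)$ edges and capacities $O(nY)$.

We solve each of them by capacity scaling in base $n$. Multiplying a maximum flow for the capacities $\lfloor c/n^{i+1}\rfloor$ by $n$ gives a feasible flow for $\lfloor c/n^i\rfloor$. Its value is within $O(mn)$ of the maximum, so its $\ell_1$-error is $O(mn^2)\le n^5$. Repeating the attempt for small $Y$ therefore solves each scale in expected time $O(N\log n)$. There are $O(\log Y/\log n)$ scales, and Markov's inequality gives the required attempt.

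Finally, run attempts with $Y=2^{2^i}$ for $i=0,1,2,\dots$ until one passes the check. The time limits double from one attempt to the next. Once $Y\ge\eta_1$, each attempt fails with probability at most $\frac14$. The expected total time is therefore $O(N\log(2+\eta_1))$. Lemma 1 gives the bound in terms of $\eta$. ∎

## 4 Conclusions

We have improved the time needed to repair a predicted flow from $O(\eta n^2)$ to an expected $O((m+n^{1+\varepsilon})\log(2+\eta_1))$. When $m\ge n^{1+\varepsilon}$, each bit of the error costs linear time.

Three questions remain open. The first is whether the term $n^{1+\varepsilon}$ can be removed, which would cover the sparse networks that arise in image segmentation. The second is whether $\eta_1$ can be replaced by $\eta$ in this bound, without the factor $n$ from Lemma 1. The third is whether the same bound can be achieved deterministically.

## References

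1. S. Baswana and S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures & Algorithms*, 2007.
2. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. FOCS 2024. arXiv:2407.10830.
3. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023. arXiv:2309.16629.
4. J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC 2021.
5. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022. arXiv:2203.00671.
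6. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
7. S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. STOC 2008.
8. S. Davies, B. Moseley, S. Vassilvitskii and Y. Wang. Predictive flows for faster Ford-Fulkerson. ICML 2023. arXiv:2303.00837.
9. S. Davies, S. Vassilvitskii and Y. Wang. Warm-starting Push-Relabel. arXiv:2405.18568, 2024.
10. A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 1988.
11. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
12. J. Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.
13. J. Li and A. Wice. Maximum flow without the outer IPM. arXiv:2608.17384, 2026.
14. A. Polak and M. Zub. Learning-augmented maximum flow. arXiv:2207.12911, 2022.
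15. A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
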